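# Statistical and Low-Degree Limits of Connection Probability Estimation in Exchangeable Multi-layer Networks

Claude

*Autonomous unpublished manuscript*

*Abstract:* A multi-layer network that is exchangeable in its nodes and layers can have latent variables for dyads and for node–layer pairs, besides those of the ternary graphon model. We study this general model with a fixed measurable kernel, $n$ nodes, $n^{\beta+o(1)}$ layers and sparsity $n^{-\gamma+o(1)}$. Let $r(\gamma)$ be the variance of the kernel that remains after conditioning on the densities of all rooted motifs that are safe in the sense of Shelah and Spencer. A neighborhood smoother based on motif counts has limiting normalized risk at most $r(\gamma)+\varepsilon$. It runs in polynomial time, with an exponent depending on $\varepsilon$ and the model. If the kernel is bounded away from zero, then for all but countably many $\gamma$, the number $r(\gamma)$ is the exact limiting risk of the best polynomial estimator of degree $D$, whenever $D\to\infty$ and $D=n^{o(1)}$. Off six boundary curves we also find the limiting Bayes risk. It equals $r(\gamma)$ for every kernel exactly when $(\beta,\gamma)$ lies outside the two regions
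$$1+\beta/2<\gamma<\min(2,1+\beta)\qquad\text{and}\qquad \max(2,1+\beta)/4<\gamma<\min(1,\beta).$$
In the first region, a single kernel can have infinitely many low-degree thresholds.

*Key words and phrases:* Connection probability, Exchangeable arrays, Low-degree polynomials, Multi-layer networks, Neighborhood smoothing.

## 1. Introduction

A multi-layer network records several kinds of relations on one set of nodes, such as trade in different products or brain connectivity in different subjects. The basic statistical question is how accurately its connection probabilities can be estimated, at feasible cost, by pooling information across nodes and layers.

Guo, Li, Wang and Zhou (2026), whose paper is our starting point, study this question for the ternary graphon $f(\xi_i,\xi_j,\eta_k)$ of Chandna and Maugis (2020) and He et al. (2026). They motivate that model by exchangeability. However, invariance under relabeling of nodes and of layers leads to the larger model
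$$f(\xi_i,\xi_j,\eta_k,\zeta_{ij},\theta_{ik},\theta_{jk})$$
(Hoover, 1979; Aldous, 1981; Kallenberg, 2005). The extra variables have a practical meaning. The dyad variable $\zeta_{ij}$ can describe a treaty that affects all trade between two countries. The variable $\theta_{ik}$ can describe a country's specialization in one product, a community label that changes between layers, or a layer-specific degree parameter as in Agterberg, Lubberts and Arroyo (2025). Either kind makes edges dependent given the node and layer positions. We ask what can be estimated, and what can be estimated efficiently, in this full model.

Earlier work falls into two groups. The first constructs estimators. For a single layer, consistency needs no smoothness (Chatterjee, 2015; Borgs et al., 2021). For many layers, He et al. (2026) and Guo et al. (2026) extend the neighborhood smoothers of Zhang, Levina and Zhu (2017) and Qin, Yu and Li (2021) to dense, piecewise Lipschitz ternary graphons. Song and Olhede (2026) analyze histograms with oracle labels for sparse smooth layers. These multi-layer guarantees do not include $\zeta$ or $\theta$. Motif counts have been used to fit network models (Bickel, Chen and Levina, 2011) and to study dependence between layers (Sawaya and Olhede, 2026).

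The second group studies computational limits through low-degree polynomials, a standard proxy for efficient algorithms (Hopkins, 2018; Schramm and Wein, 2022). Luo and Gao (2024) treat single-layer graphons, and Kunisky (2024) treats detection in general block models. Closest to our work is that of Lei, Zhang and Zhu (2024). For one two-block multi-layer model, they give low-degree evidence that the density required by Lei and Lin (2023) is necessary for efficient algorithms, although a much lower density suffices statistically. In other specific models, trees or stars are known to be optimal among polynomials of constant degree (Montanari and Wein, 2022; Yu, Zadik and Zhang, 2024).

Our results concern a fixed kernel, with the number of layers and the sparsity scaling as powers of $n$. No smoothness, rank or separation condition is imposed.

- First, we give a neighborhood smoother that averages over triples $(i,j,k)$ with similar motif counts. As the motif size grows, its limiting risk is at most an explicit number $r(\gamma)$.

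- Second, for every kernel bounded away from zero and all but countably many sparsity exponents, we prove that no polynomial estimator of degree $n^{o(1)}$ does better. One formula therefore gives the low-degree limit of every such model. Both results also hold for exchangeable arrays of any fixed order.

- Third, we determine the phase diagram for multi-layer networks away from its boundaries. The low-degree and Bayes limits can differ in exactly two regions. One is the region of Lei, Zhang and Zhu (2024). The other occurs at much higher densities, where every layer has diverging degrees, and it is absent from the ternary model. We also construct one kernel with infinitely many thresholds.

Section 2 introduces the model and the estimator. Section 3 states the results, and Section 4 discusses their limitations. All proofs are in the Supplementary Materials that follow.

## 2. Methodology

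### 2.1 Notation and model

There are $n$ nodes and $K$ layers, and we call both *vertices*. A *slot* $e=\{i,j,k\}$ consists of two distinct nodes and one layer. Let $N$ be the number of slots.

Attach an independent uniform variable $X_S$ to every set $S$ of one or two vertices. We write $\xi_i,\eta_k,\zeta_{ij},\theta_{ik}$ for the variables of a node, a layer, a dyad and a node–layer pair. A *kernel* is a measurable function $f:[0,1]^6\to[0,1]$ that is invariant under exchanging the roles of $i$ and $j$. Put
$$F_e=f(\xi_i,\xi_j,\eta_k,\zeta_{ij},\theta_{ik},\theta_{jk}),\qquad P_e=\rho F_e, \tag{2.1}$$
where $0<\rho\le1$. Given all latent variables, the observations $A_e\sim\mathrm{Bernoulli}(P_e)$ are independent. The risk of an estimator is
$$\mathrm{Risk}(\widehat P)=\frac1{\rho^2N}\sum_e\mathbb E(\widehat P_e-P_e)^2 .$$

Let $\mathrm{MMSE}$ be the smallest risk of any estimator. Let $\mathrm{MMSE}_D$ be the smallest risk when each $\widehat P_e$ is a polynomial of degree at most $D$ in $A$. In both definitions the estimator may depend on $f$ and $\rho$.

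**Arrays of order $d$.** More generally, there may be finitely many types of vertices. A slot then contains a prescribed number of vertices of each type, $d\ge2$ in total. The value $F_e\in[0,1]$ is a fixed function of $(X_S:\emptyset\ne S\subsetneq e)$, invariant under type-preserving relabeling. This includes hypergraphs and networks whose layers have several indices. Model (2.1) has $d=3$.

### 2.2 Motif neighborhood smoothing

A *motif* $H$ is a finite set of slots, and $V(H)$ is the set of their vertices. Root $H$ at a reference slot $e_0$. Identify $e_0$ with any observed slot $e$ by ordering vertices by type and then by label. For a binary array $A'$, the count of $H$ at $e$ is
$$C_H(e)=\sum_\varphi\prod_{h\in H}A'_{\varphi(h)} .$$
The sum runs over type-preserving injections $\varphi$ from $V(H)\cup e_0$ to the observed vertices that extend this identification. The number of common neighbors of $i$ and $j$ in layer $k$ is one example. The number of other layers in which they are linked is another.

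**Algorithm 1.** *Input:* the array $A$ and a motif size $L$.

1. Place each edge of $A$ in $A'$ independently with probability $\pi=1/\log n$. Set $A''=A-A'$.
2. For each slot $e$, and each isomorphism class of rooted motifs with $1\le|H|\le L$, compute $j_H(e)=\lfloor\log n\cdot\log(1+C_H(e))\rfloor$.
3. Let $\mathcal S_e$ be the set of slots $e'$ such that $j_H(e')=j_H(e)$ for all these $H$.
4. Return $\widehat P_e=|\mathcal S_e|^{-1}\sum_{e'\in\mathcal S_e}A''_{e'}$.

The neighborhoods consist of slots, so they can reflect dyad effects as well as node and layer effects. The algorithm uses neither $f$ nor $\rho$.

## 3. Theoretical Properties

**Assumption 1.** The kernel is fixed, $K=n^{\beta+o(1)}$ with $\beta>0$, and $\rho=n^{-\gamma+o(1)}$ with $0\le\gamma<2+\beta$.

Give each node the weight $a(i)=1$ and each layer the weight $a(k)=\beta$. For a set $S$, put $a(S)=\sum_{v\in S}a(v)$. For arrays of order $d$, Assumption 1 means that the type of $v$ has $n^{a(v)+o(1)}$ members, with $a(v)>0$, and that $0\le\gamma<a(e)$.

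**Assumption 2.** There is a constant $f_0\in(0,1)$ such that $f\ge f_0$.

Assumption 2 is used only for the low-degree lower bound. It excludes noiseless parity models, where Gaussian elimination is known to outperform low-degree polynomials.

To define the benchmark, extend the latent variables to infinitely many vertices of each type. For a finite vertex set $R$ and a motif $H$, put
$$\mathcal B_R=\sigma(X_S:S\subseteq R),\qquad F^H=\prod_{h\in H}F_h,\qquad t(H\mid R)=\mathbb E[F^H\mid\mathcal B_R].$$
We call $t(H\mid R)$ the *density* of $H$ over $R$. The *weight* of $H$ over $R$ is
$$w(H\mid R)=a(V(H)\setminus R)-\gamma|H| .$$
It is the exponent of the expected number of copies of $H$ that extend $R$. Following Shelah and Spencer (1988), call $H$ **safe over $R$** if $w(H'\mid R)>0$ for every nonempty $H'\subseteq H$. Define
$$\mathcal Z_R=\sigma\big(t(H\mid R):H\text{ safe over }R\big),\qquad 
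r(\gamma)=\mathbb E\big(F_e-\mathbb E[F_e\mid\mathcal Z_e]\big)^2. \tag{3.1}$$
Define $r_L(\gamma)$ in the same way, using only safe motifs with at most $L$ slots.

Martingale convergence gives $r_L(\gamma)\downarrow r(\gamma)$. For a step kernel, $\mathcal Z_e$ is finite, so equality holds at a finite $L$. For fixed $f$ and $\beta$, the function $r$ is nondecreasing and thus has at most countably many discontinuities.

**Theorem 1.** *Suppose Assumption 1 holds, for an array of any fixed order. Algorithm 1 runs in time $n^{O(L)}$. For fixed $L$,*
$$\limsup_{n\to\infty}\mathrm{Risk}(\widehat P)\le r_L(\gamma).$$
*If $L\to\infty$ and $L\le\log\log\log n$, the same bound holds with $r(\gamma)$.*

Our main result is the converse.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, for an array of order $d$. If $0\le\gamma'<\gamma$ and $D\le n^{(\gamma-\gamma')/(d+3)}$, then*
$$\liminf_{n\to\infty}\mathrm{MMSE}_D\ge r(\gamma').$$
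*Moreover, if $\gamma>0$ is a continuity point of $r$, and $D\to\infty$ with $D=n^{o(1)}$, then*
$$\lim_{n\to\infty}\mathrm{MMSE}_D=r(\gamma).$$

Symmetry alone shows that an optimal polynomial is a combination of motif counts. Theorem 2 identifies which motifs matter and evaluates the resulting risk. It also shows that, at continuity points, motifs of bounded size come arbitrarily close to the best polynomial of degree $n^{o(1)}$.

We now return to model (2.1) and compare $r$ with the statistical limit. Call a nonempty set $S\subsetneq e$ *visible* if $a(e\setminus S)>\gamma$.

| Latent variable | Order of the number of edges involving it | Visible when |
|---|---|---|
| $\xi_i$ | $\rho nK$ | $\gamma<1+\beta$ |
| $\eta_k$ | $\rho n^2$ | $\gamma<2$ |
| $\zeta_{ij}$ | $\rho K$ | $\gamma<\beta$ |
| $\theta_{ik}$ | $\rho n$ | $\gamma<1$ |

Let $\mathcal U_e$ be generated by the visible variables of $e$, and put $b(\gamma)=\mathbb E(F_e-\mathbb E[F_e\mid\mathcal U_e])^2$. Define two regions of the $(\beta,\gamma)$ plane:
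$$\Omega_1=\{1+\beta/2<\gamma<\min(2,1+\beta)\},\qquad 
\Omega_2=\{\max(2,1+\beta)/4<\gamma<\min(1,\beta)\}.$$

**Theorem 3.** *Consider model (2.1) under Assumption 1, with*
$$\gamma\notin\{1,\ 2,\ \beta,\ 1+\beta,\ 1+\beta/2,\ \max(2,1+\beta)/4\}.$$

*(a) For every kernel, $\mathrm{MMSE}\to b(\gamma)$.*

*(b) If $(\beta,\gamma)\notin\Omega_1\cup\Omega_2$, then $r(\gamma)=b(\gamma)$ for every kernel.*

*(c) For each of $\Omega_1$ and $\Omega_2$, there is a step kernel with values in $[1/4,3/4]$ such that $b(\gamma)=0$ and $r(\gamma)=\operatorname{Var}(F_e)>0$ throughout that region.*

In case (b), Algorithm 1 with slowly growing $L$ is therefore asymptotically Bayes optimal for all kernels. In case (c), consistent estimation is possible. Yet by Theorem 2, polynomials of degree $n^c$, for some $c=c(\beta,\gamma)>0$, do asymptotically no better than a constant.

For $K=n$, the gap opens for $1/2<\gamma<1$, closes for $1<\gamma<3/2$, and opens again for $3/2<\gamma<2$. The lower boundary of $\Omega_2$ comes from Euler's formula for surfaces. At $K=n$ it has the same exponent as the threshold for simple connectivity of random 2-complexes (Babson, Hoffman and Kahle, 2011).

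For a ternary graphon, part (b) and monotonicity give $r(\gamma)=0$ whenever $\gamma<\min(2,1+\beta/2)$. The gap in $\Omega_2$ thus requires the pair variables. These variables can also create thresholds at densities where they are not themselves visible.

**Theorem 4.** *There is a kernel with values in $[1/4,3/4]$ with the following property. Let $1/2<\beta\le1$, and put*
$$\gamma_q=\frac32+\frac{\beta-1/2}{2q+1},\qquad \lambda_q=\frac{2^{-q}}{12},\qquad q\ge1.$$
*On the interval $3/2<\gamma<1+\beta$, the function $b$ is constant and*
$$r(\gamma)=b(\gamma)+\sum_{q:\,\gamma_q\le\gamma}\frac{\lambda_q^2}{2q+1}.$$

Hence no finite list of thresholds describes the low-degree risk, even for a single kernel with $K=n$.

## 4. Conclusion

Under polynomial scaling and away from countably many exponents, safe motifs determine what low-degree polynomials can learn about an exchangeable network with a kernel bounded away from zero. Smoothing over slots with similar motif counts reaches this limit as the motif size grows.

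There are three limitations. The results give limits of the risk, so they do not replace convergence rates for smooth graphons. The running-time exponent needed for a given accuracy depends on the model. Finally, Theorem 2 is an unconditional statement about polynomials, and only evidence about arbitrary efficient algorithms. The behavior at the critical exponents is also left open.

## Supplementary Materials

All $\sigma$-fields are taken modulo null sets. Sections S1–S3 apply to arrays of any order $d$.

### S1. Safe densities are closed under refinement

We use three elementary facts.

1. Every slot of a motif that is safe over $R$ has a vertex outside $R$. Subsets of a safe motif are safe.
2. Relabeling the vertices outside $R$ changes neither safety nor $t(H\mid R)$. Moving them outside a given $W\supseteq R$ shows that $\mathcal Z_R\subseteq\mathcal Z_W$.
3. If two safe motifs share no vertex outside $R$, their union is safe and its density is the product of theirs.

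By facts 2 and 3, the linear span of the safe densities is an algebra of bounded functions. It contains the constants, since the empty motif is safe. It is therefore dense in $L^2(\mathcal Z_R)$.

The next lemma says that counting safe motifs again, with weights built from safe densities, produces no new information.

**Lemma 1.** *Let $R\subseteq W$ be finite, and let $H$ be safe over $R$.*

*(i) If $Y$ is bounded and $\mathcal Z_W$-measurable, then $\mathbb E[YF^H\mid\mathcal B_R]$ is $\mathcal Z_R$-measurable.*

*(ii) If $U$ is bounded and $\mathcal B_R$-measurable, then $\mathbb E[U\mid\mathcal Z_W]=\mathbb E[U\mid\mathcal Z_R]$ and*
$$\mathbb E[UF^H\mid\mathcal Z_W]=\mathbb E[U\mid\mathcal Z_W]\,\mathbb E[F^H\mid\mathcal Z_W].$$

*Proof.* (i) Enlarge $W$ so that it contains $V(H)$. By linearity and density, it suffices to take $Y=t(G\mid W)$ with $G$ safe over $W$. Fact 1 gives $G\cap H=\emptyset$, so
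$$\mathbb E[YF^H\mid\mathcal B_R]=t(G\cup H\mid R).$$
For $G'\subseteq G$ and $H'\subseteq H$, the sets $V(G')\setminus W$ and $V(H')\setminus R$ are disjoint. Hence
$$w(G'\cup H'\mid R)\ge w(G'\mid W)+w(H'\mid R).$$
The right side is positive unless both $G'$ and $H'$ are empty. Thus $G\cup H$ is safe over $R$.

(ii) Put $\bar U=\mathbb E[U\mid\mathcal Z_R]$. For $Y$ as in (i),
$$\mathbb E[YUF^H]=\mathbb E\big[U\,\mathbb E(YF^H\mid\mathcal B_R)\big]
=\mathbb E\big[\bar U\,\mathbb E(YF^H\mid\mathcal B_R)\big]=\mathbb E[Y\bar UF^H].$$
Therefore $\mathbb E[UF^H\mid\mathcal Z_W]=\bar U\,\mathbb E[F^H\mid\mathcal Z_W]$. Taking $H=\emptyset$ identifies $\bar U$ with $\mathbb E[U\mid\mathcal Z_W]$. ∎

### S2. Proof of Theorem 1

Write $t_H(e)$ for the density $t(H\mid e_0)$ transported to $e$. Let $\nu_H$ be the number of injections in $C_H(e)$. The following is a second-moment version of the extension counts of Spencer (1990).

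**Lemma 2.** *Compute $C_H$ in $A$ or in $A'$, and let $p=\rho$ or $p=\pi\rho$ accordingly. If $H\neq\emptyset$ is safe over $e_0$, then $m_H:=\nu_Hp^{|H|}\to\infty$ and*
$$\mathbb E\big(C_H(e)/m_H-t_H(e)\big)^2\to0.$$

*Proof.* We have $m_H=n^{w(H\mid e_0)+o(1)}\to\infty$ and $\mathbb E[C_H(e)/m_H\mid\mathcal B_e]=t_H(e)$. It remains to show that $\mathbb E(C_H(e)/m_H)^2\le\mathbb E\,t_H(e)^2+o(1)$.

Expand the square over pairs $(\varphi,\psi)$ of injections. Pairs whose images meet only in $e$ contribute at most $\mathbb E\,t_H(e)^2$ in total.

For any other pair, let $U\ne\emptyset$ be the set of non-root vertices that $\psi$ maps into the image of $\varphi$. Let $H'$ be the set of slots that $\psi$ maps into $\varphi(H)$. Then $V(H')\setminus e_0\subseteq U$, so $a(U)>\gamma|H'|$. This also holds when $H'$ is empty.

Pairs with given $(U,H')$ form a fraction at most $n^{-a(U)+o(1)}$ of all pairs. Each has expectation at most $p^{2|H|-|H'|}$. Their normalized contribution is thus at most $n^{-a(U)+\gamma|H'|+o(1)}\to0$. There are finitely many choices of $(U,H')$. ∎

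*Proof of Theorem 1.* The number of isomorphism classes of rooted motifs with $m$ slots is at most
$$(d(m+1))^{dm}. \tag{S.1}$$
Indeed, each slot is a list of $d$ vertices chosen from at most $d(m+1)$ names. Direct enumeration gives the running time. Each $j_H$ has $O(L\log^2n)$ possible values. So, in both cases of the theorem, the number of distinct neighborhoods is at most a deterministic $J=n^{o(1)}$.

Let $\Pi$ be the orthogonal projection that averages within neighborhoods, and write $\|x\|^2=N^{-1}\mathbb E\sum_ex_e^2$. Given the latent variables and $A'$, the projection $\Pi$ is fixed. The $A''_e$ are then independent Bernoulli variables with means
$$M_e=(1-A'_e)\,P_e\,\frac{1-\pi}{1-\pi P_e}.$$
It follows that $\|\Pi(A''-M)\|^2\le\rho J/N=o(\rho^2)$. Also $0\le P_e-M_e\le\rho(\pi+A'_e)$, so $\|M-P\|=o(\rho)$. Since $\widehat P=\Pi A''$,
$$\mathrm{Risk}(\widehat P)^{1/2}\le\|F-\Pi F\|+o(1). \tag{S.2}$$

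Fix $\varepsilon>0$ and $L_0\le L$. Let $H$ range over the nonempty safe rooted motifs with at most $L_0$ slots. Choose a continuous function $\phi$ with values in $[0,1]$ such that
$$\mathbb E\big(F_e-\phi((t_H(e))_H)\big)^2\le r_{L_0}(\gamma)+\varepsilon.$$
The variables $T_H(e)=\min\{1,\exp(j_H(e)/\log n)/m_H\}$ are constant on neighborhoods. By Lemma 2, $T_H(e)-t_H(e)\to0$ in probability, and the law of this difference does not depend on $e$. Hence
$$\|F-\Pi F\|^2\le\|F-\phi((T_H)_H)\|^2\le r_{L_0}(\gamma)+\varepsilon+o(1).$$
Insert this in (S.2) and let $\varepsilon\to0$. Take $L_0=L$ in the first case, and let $L_0\to\infty$ in the second. ∎

### S3. Proof of Theorem 2

We use the bound of Schramm and Wein (2022) for binary observations, also stated as Proposition 1 of Luo and Gao (2024).

> Let $P$ be a random vector in $[p_0,p_1]^N$, where $0<p_0<p_1<1$. Given $P$, let the $A_h\sim\mathrm{Bernoulli}(P_h)$ be independent. Let $x$ be a bounded function of $P$. Every polynomial $q$ of degree at most $D$ satisfies
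> $$\mathbb E(q(A)-x)^2\ge\operatorname{Var}(x)-\sum_{1\le|\alpha|\le D}\frac{\kappa\big(x,(P_h)_{h\in\alpha}\big)^2}{(p_0(1-p_1))^{|\alpha|}},$$
> where $\alpha$ ranges over sets of coordinates and $\kappa$ is the joint cumulant.

For the lower bound, define weights, safety and the fields $\mathcal Z_R$ with $\gamma'$ in place of $\gamma$. Let $W$ be the set of all observed vertices, and fix a slot $e$.

**Step 1: conditioning.** The field $\mathcal Z_W$ is generated by functions of the latent variables. We may therefore apply the quoted bound conditionally on $\mathcal Z_W$, with $x=F_e$, $p_0=f_0\rho$ and $p_1=\rho$. Here $\rho\to0$ because $\gamma>0$. By Lemma 1(ii), $\mathbb E\operatorname{Var}(F_e\mid\mathcal Z_W)=r(\gamma')$. Thus
$$\mathrm{MMSE}_D\ge r(\gamma')-\sum_{1\le|\alpha|\le D}\Big(\frac{\rho}{f_0(1-\rho)}\Big)^{|\alpha|}\mathbb E\kappa_\alpha^2, \tag{S.3}$$
where $\kappa_\alpha$ is the joint cumulant of $F_e$ and $(F_h)_{h\in\alpha}$ given $\mathcal Z_W$.

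**Step 2: if $w(\alpha\mid e)>0$, then $\kappa_\alpha=0$.** Among the subsets of $\alpha$ that minimize $w(\cdot\mid e)$, choose an inclusion-maximal one, $\alpha_0$. The empty set has weight zero, so $\alpha_0\ne\alpha$. Put $R=e\cup V(\alpha_0)$ and $H=\alpha\setminus\alpha_0$. For every nonempty $H'\subseteq H$,
$$w(H'\mid R)=w(\alpha_0\cup H'\mid e)-w(\alpha_0\mid e)>0.$$
So $H$ and all its subsets are safe over $R$.

Split the arguments of $\kappa_\alpha$ into two nonempty families. The first consists of $F_e$ and $(F_h)_{h\in\alpha_0}$, and it is $\mathcal B_R$-measurable. The second is $(F_h)_{h\in H}$. By Lemma 1(ii), the conditional expectation of the product of any subcollection factors between the two families. A joint cumulant depends only on these expectations. It therefore has the value it would have if the families were independent, which is zero.

**Step 3: the remaining terms.** Let $|\alpha|=m$. All arguments of $\kappa_\alpha$ lie in $[0,1]$, so the moment–cumulant formula gives
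$$|\kappa_\alpha|\le\sum_{\mathcal P}(|\mathcal P|-1)!\le(m+1)^m.$$
The sum runs over partitions of $\{0,\dots,m\}$. It counts the ordered partitions with $0$ in the first block, which explains the last inequality.

An isomorphism class with $w(\alpha\mid e)\le0$ has at most
$$n^{a(V(\alpha)\setminus e)+m\,o(1)}\le n^{(\gamma'+o(1))m}$$
copies, where $o(1)$ is uniform in $m$. By (S.1), the sum in (S.3) is at most
$$\sum_{m=1}^D\Big[(D+1)^{d+2}\,n^{\gamma'-\gamma+o(1)}\Big]^m=o(1).$$
This proves the lower bound.

**Step 4: the limit.** If $D=n^{o(1)}$, the lower bound holds for every $\gamma'\in[0,\gamma)$. At a continuity point it gives $\liminf\mathrm{MMSE}_D\ge r(\gamma)$.

For the upper bound, return to safety at level $\gamma$. By Section S1, some finite combination $c_0+\sum_Hc_Ht_H(e)$ of safe densities has squared error at most $r(\gamma)+\varepsilon$ for $F_e$. Compute the counts in $A$. Then $c_0+\sum_Hc_HC_H(e)/m_H$ is a polynomial of fixed degree, and by Lemma 2 it has the same limiting error. Hence $\limsup\mathrm{MMSE}_D\le r(\gamma)$ whenever $D\to\infty$. ∎

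### S4. Proof of Theorem 3

#### Part (a)

*Lower bound.* We may assume that estimators take values in $[0,\rho]$. Fix $e$, and let $\mathcal J$ be the set of slots containing a nonempty invisible set $S\subsetneq e$. The excluded values of $\gamma$ ensure that $\rho|\mathcal J|\to0$.

Setting the entries of $A$ in $\mathcal J$ to zero therefore changes the data with probability $o(1)$. The modified data and the visible variables of $e$ are jointly independent of the invisible variables of $e$. So any function of the modified data has squared error at least $b(\gamma)$ for $F_e$. This gives $\mathrm{MMSE}\ge b(\gamma)-o(1)$.

*Upper bound.* Choose a $[0,1]$-valued step function of the visible variables whose squared error for $F_e$ is at most $b(\gamma)+\varepsilon$. Let $\mathcal G$ contain all arrays obtained from it by assigning a step to each visible variable in the network. There are $n^{a(S)+o(1)}=o(\rho N)$ variables of each visible kind $S$. Hence $\log|\mathcal G|=o(\rho N)$.

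Bernstein's inequality, applied given the latent variables, and a union bound show that
$$\Delta=\max_{G\in\mathcal G}\Big|N^{-1}\sum_e(A_e/\rho-F_e)G_e\Big|\to0$$
in probability. Let $\widehat G$ be the least squares fit to $A/\rho$ in $\mathcal G$. Its average squared distance from $F$ exceeds that of the true assignment by at most $4\Delta$. The loss is bounded, so $\mathrm{Risk}(\rho\widehat G)\le b(\gamma)+\varepsilon+o(1)$. ∎

#### Part (b)

If $h$ is a slot of a motif safe over $e$, then $a(e\setminus h)=a(h\setminus e)>\gamma$. Every nonempty subset of $h\cap e$ is therefore visible, and $\mathcal Z_e\subseteq\mathcal U_e$. Put
$$g_e=F_e-\mathbb E[F_e\mid\mathcal Z_e].$$
It suffices to prove that $\mathbb E[g_e\mid\mathcal U_e]=0$.

The definitions commute with relabeling. So $g_e$ is the same symmetric function of the latent variables at every slot, and $|g_e|\le1$. Write $g^H=\prod_{h\in H}g_h$, and let $Y$ be bounded and $\mathcal Z_W$-measurable for some finite $W$. Expanding $g^H$ and applying Lemma 1(i) to each term gives
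$$\mathbb E[Yg^H\mid\mathcal B_R]\text{ is }\mathcal Z_R\text{-measurable if }H\text{ is safe over }R. \tag{S.4}$$
In particular,
$$\mathbb E[Yg_eg^H]=0\quad\text{if }H\text{ is safe over }e. \tag{S.5}$$

**Lemma 3.** *Let $I,J,O$ be disjoint subsets of $e$, with $I$ and $J$ nonempty, such that $a(I\cup O)>\gamma$ and $a(J\cup O)>\gamma$. Let $W\supseteq e$ be finite, and put $R=W\setminus(I\cup J\cup O)$. For every bounded $\mathcal Z_W$-measurable $Y$,*
$$\mathbb E[Yg_e\mid\mathcal B_{R\cup I}\vee\mathcal B_{R\cup J}]=0.$$

*Proof.* Write this conditional expectation as $\Phi_z(x,y)$. Here $z$ lists the variables of $\mathcal B_R$, while $x$ and $y$ list the remaining variables of $\mathcal B_{R\cup I}$ and $\mathcal B_{R\cup J}$. View $\Phi_z$ as an integral operator.

Place $\ell\ge2$ disjoint copies of $I$ and $\ell$ disjoint copies of $J$ alternately on a cycle. Give each edge of the cycle its own copy of $O$. One edge carries the original $I,J,O$, and all other copies lie outside $W$.

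Keeping $R$ fixed, form a copy of $Yg_e$ on each edge. Latent variables whose index meets $O$, or meets both $I$ and $J$, are private to that copy. The product of all copies therefore has expectation $\mathbb E_z\operatorname{tr}(\Phi_z\Phi_z^*)^\ell$.

Let $H$ consist of the $2\ell-1$ copies of $e$ other than $e$ itself. Put $\delta=\min\{a(I\cup O),a(J\cup O)\}-\gamma>0$. A proper subset $H'\subsetneq H$, together with the original edge, forms a forest in the cycle. Each of its edges can thus be assigned a different endpoint outside the original edge. This gives $w(H'\mid e)\ge\delta|H'|$. Consequently $w(H\mid e)\ge(2\ell-2)\delta-\gamma$, and $H$ is safe for large $\ell$.

By (S.5), the expected trace is zero. Hence $\Phi=0$. ∎

We now distinguish cases by the maximal visible subsets of $e$. If there are three, they are the three singletons or the three pairs.

**At most one maximal set.** If there is none, the claim is $\mathbb Eg_e=0$. If $S$ is the only one, a single slot meeting $e$ exactly in $S$ is safe. Its density is $\mathbb E[F_e\mid\mathcal U_e]$, which proves the claim.

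**Two maximal sets $S_1,S_2$.** Apply Lemma 3 with $W=e$, $Y=1$, $I=S_1\setminus S_2$, $J=S_2\setminus S_1$ and $O=e\setminus(S_1\cup S_2)$.

**Three singletons.** Here $\beta<\gamma<\min(2,1+\beta)$. Being outside $\Omega_1$ then means that $\delta=1+\beta/2-\gamma>0$. Put $\bar g=\mathbb E[g_e\mid\xi_i,\xi_j,\eta_k]$.

For even $\ell\ge4$, consider the $2\ell$ slots
$$\{u_s,u_{s+1},k_s\},\qquad\{v_s,v_{s+1},k_s\},\qquad s\in\mathbb Z/\ell\mathbb Z,$$
on distinct nodes $u_s,v_s$ and distinct layers $k_s$. Take $e=\{u_0,u_1,k_0\}$, and let $H$ consist of the other slots.

Consider $H'\subseteq H$ with $m\ge1$ slots. Let $\iota=1$ if it contains $\{v_0,v_1,k_0\}$, and $\iota=0$ otherwise.

- If $m\le\ell-2$, neither node cycle is complete, even after adding $e$. There are then at least $m+\iota$ new nodes and $(m-\iota)/2$ new layers. Hence $w(H'\mid e)\ge m\delta+\iota(1-\beta/2)>0$.
- If $m\ge\ell-1$, use the fact that every vertex lies in at most two slots. This gives $w(H'\mid e)\ge m\delta-(2+\beta)$, which is positive for large $\ell$.

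So $H$ is safe for large $\ell$. No two of the $2\ell$ slots share a pair of vertices, so the pair variables integrate out separately. Equation (S.5) gives $\operatorname{tr}T^\ell=0$, where $T$ is the self-adjoint operator with kernel
$$T\big((u,v),(u',v')\big)=\int_0^1\bar g(u,u',z)\,\bar g(v,v',z)\,dz.$$
Since $\ell$ is even, $T=0$. Read as a kernel in $(u,u')$ and $(v,v')$, the same integral is the Gram kernel of $\bar g$. Hence $\bar g=0$.

**Three pairs.** Here every vertex has weight greater than $\gamma$, and we must show that $g=0$. We use the octahedral quantity familiar from Gowers (2006).

Write $e=\{x,y,z\}$ with $a(x)\le a(y)\le a(z)$. Being outside $\Omega_2$ means that $\delta=a(y)+a(z)-4\gamma>0$. Take new vertices $x',y'$ of the same types as $x,y$. Put $R=\{x,x',y,y'\}$ and
$$Q=\mathbb E[g_{xyz}\,g_{x'yz}\,g_{xy'z}\,g_{x'y'z}\mid\mathcal B_R].$$
For fixed $X_x$ and $X_{x'}$, regard
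$$\Gamma=\int_0^1 g_{xyz}\,g_{x'yz}\,dX_{yz}$$
as a kernel between $(X_y,X_{xy},X_{x'y})$ and $(X_z,X_{xz},X_{x'z})$. Then $Q$ is the kernel of $\Gamma\Gamma^*$, whose spectrum lies in $[0,1]$.

We first show that $Q$ is $\mathcal Z_R$-measurable. Take an alternating path $y=y_0,z_1,y_1,\dots,z_\ell,y_\ell=y'$. Form $H_\ell$ by joining each edge of the path to $x$ and to $x'$. Then $\mathbb E[g^{H_\ell}\mid\mathcal B_R]$ is the kernel of $(\Gamma\Gamma^*)^\ell$.

A subset of $H_\ell$ projects onto disjoint subpaths, with at most two slots per path edge. A proper subpath with $m$ edges contains $m$ non-root vertices of which at least half are among the $z_s$. It therefore contributes at least $m\delta/2$ to the weight. The whole path contributes at least $\ell\delta-a(y)$. Thus $H_\ell$ is safe over $R$ for all $\ell\ge\ell_0$, for some $\ell_0\ge1$.

By (S.4), the kernels of all powers $(\Gamma\Gamma^*)^\ell$ with $\ell\ge\ell_0$ are $\mathcal Z_R$-measurable. The polynomials
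$$p_m(s)=s\{1-(1-s^{\ell_0})^m\}$$
contain only such powers, and $0\le p_m(s)\uparrow s$ on $[0,1]$. By the spectral theorem and dominated convergence, the kernel of $p_m(\Gamma\Gamma^*)$ tends to $Q$ in $L^2$. So $Q$ is $\mathcal Z_R$-measurable.

Now apply Lemma 3 with $I=\{x\}$, $J=\{y\}$, $O=\emptyset$, $W=\{x,x',y,y',z\}$ and $Y=Q$. None of the three slots $x'yz$, $xy'z$, $x'y'z$ contains both $x$ and $y$. Hence
$$\mathbb EQ^2=\mathbb E[Q\,g_{xyz}\,g_{x'yz}\,g_{xy'z}\,g_{x'y'z}]=0,$$
and so $\Gamma=0$. For fixed $X_y$ and $X_z$, the function $\Gamma$ is the Gram kernel of $g$ in the arguments $(X_x,X_{xy},X_{xz})$ and $(X_{x'},X_{x'y},X_{x'z})$. Therefore $g=0$. ∎

#### Part (c)

Let $s_i,\tau_k,\sigma_{ij},\sigma_{ik}$ be fair signs read from $\xi_i,\eta_k,\zeta_{ij},\theta_{ik}$.

**The region $\Omega_1$.** Take $F_e=\frac12+\frac14s_is_j\tau_k$, which is the kernel of Lei, Zhang and Zhu (2024) up to scale. All singletons are visible, so $b=0$.

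Expand the density of a safe motif over the subsets $H'$ that select the second summand. A term vanishes unless every non-root vertex lies in an even number of slots of $H'$. In that case $w(H'\mid e)\le|H'|(1+\beta/2-\gamma)$, and safety forces $H'=\emptyset$. All safe densities are therefore constant, and $r=\operatorname{Var}(F_e)=1/16$.

**The region $\Omega_2$.** Take
$$F_e=\tfrac12+\tfrac14\,\mathbb 1\{s_i\ne s_j\}\,\sigma_{ij}\sigma_{ik}\sigma_{jk}.$$
All variables are visible, so $b=0$. Expand a safe density in the same way, and consider a nonzero term indexed by $H'$. The dyads of $H'$ form a bipartite graph. Every pair of vertices not contained in $e$ lies in an even number of slots of $H'$.

In any family of triangles, the pairs covered an odd number of times form a graph with even degrees. So either none or all three of the pairs in $e$ are covered oddly by $H'$. In the first case, the term depends only on $(s_i,s_j)$.

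We rule out the second case. There $H'\cup\{e\}$ covers every pair evenly. Its dyads still form a bipartite graph, because the dyad of $e$ already occurs in $H'$. At each pair of vertices, match the incident triangles in twos and glue them along that side. The result is a union of closed surfaces.

Let $Z$ be the set of triangles in the component containing $e$, and put $m=|Z|$. This surface has $3m/2$ edges and Euler characteristic at most $2$. Its vertices map onto $V(Z)$, so $|V(Z)|\le m/2+2$.

In each layer used by $Z$, its dyads form a nonempty bipartite graph with even degrees. Such a graph has at least four edges, so $Z$ uses at most $m/4$ layers. Consequently
$$\begin{aligned}
w(Z\setminus\{e\}\mid e)&\le\Big(\frac m2-1\Big)+(\beta-1)_+\Big(\frac m4-1\Big)-\gamma(m-1)\\
&\le(m-1)\Big(\frac{\max(2,1+\beta)}4-\gamma\Big)<0.
\end{aligned}$$
This contradicts safety. Hence $\mathcal Z_e\subseteq\sigma(s_i,s_j)$, so $\mathbb E[F_e\mid\mathcal Z_e]=1/2$ and $r=\operatorname{Var}(F_e)=1/32$. ∎

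### S5. Proof of Theorem 4

Split the latent variables into independent sequences indexed by $q\ge1$. Read fair signs $s_i^{(q)}$ from $\xi_i$, uniform variables $\eta_k^{(q)}$ from $\eta_k$, and fair signs $\sigma_{ik}^{(q)}$ from $\theta_{ik}$.

Let $\psi_q$ be the Legendre polynomial of degree $q$ on $[0,1]$. It satisfies $|\psi_q|\le1$ and $\int\psi_q^2=1/(2q+1)$, and it is orthogonal to all polynomials of lower degree. Define
$$\chi_q=s_i^{(q)}s_j^{(q)}\psi_q(\eta_k^{(q)}),\qquad
F_e=\frac12+\sum_{q\ge1}\lambda_q\Big[\chi_q+\sqrt{\eta_k^{(q)}}\,\big(\sigma_{ik}^{(q)}+\sigma_{jk}^{(q)}\big)\Big].$$
Since $3\sum_q\lambda_q=1/4$, the values lie in $[1/4,3/4]$.

For $3/2<\gamma<1+\beta$, exactly the singletons are visible. So $b$ is constant on this interval, and $\mathbb E[F_e\mid\mathcal U_e]=\frac12+\sum_q\lambda_q\chi_q$. The $\chi_q$ are orthogonal, and $\mathcal Z_e\subseteq\mathcal U_e$. The theorem therefore follows from the next two claims.

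**Claim 1: if $\gamma\ge\gamma_q$, then $\mathbb E[\chi_q\mid\mathcal Z_e]=0$.** Expand the density of a safe motif; the expansion converges absolutely. Suppose that in some nonzero term a nonempty set $H_1$ of slots selects $\chi_q$. Every non-root node lies in an even number of these slots, so $H_1$ has at most $|H_1|$ non-root nodes.

Consider a non-root layer $k'$ containing exactly one slot of $H_1$. Each sign $\sigma^{(q)}_{ik'}$ must be selected an even number of times. The slots selecting these signs can thus be grouped into *wedges*, meaning pairs of slots in one layer that share a node. If there are $p$ wedges, integration over $\eta^{(q)}_{k'}$ gives the factor $\int_0^1z^p\psi_q(z)\,dz$. Hence $p\ge q$.

For each such layer, add $q$ of its wedges to $H_1$. This adds $2q$ slots, at most $3q$ nodes and no layer. If there are $m$ such layers, the resulting subset has weight at most
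$$m\{1+\beta+3q-(2q+1)\gamma\}+(|H_1|-m)(1+\beta/2-\gamma)\le0.$$
This contradicts safety. So no safe density depends on the signs $s^{(q)}$, and the claim follows.

**Claim 2: if $\gamma<\gamma_q$, then $\chi_q$ is $\mathcal Z_e$-measurable.** Join $i$ to $j$ by a path of $\ell$ slots in distinct new layers. In each of these layers add $q$ wedges, all on disjoint sets of new nodes.

We check safety over $\{i,j\}$. In a subset of this motif, one slot of a wedge contributes $2-\gamma>0$, and a full wedge contributes $3-2\gamma<0$. Credit one new node to each path slot. Every layer used then contributes at least
$$\delta=\beta+1-\gamma+q(3-2\gamma)=(2q+1)(\gamma_q-\gamma)>0.$$
The credit is valid unless the whole path is used, in which case it is too large by one. So the motif is safe once $\ell\delta>1$.

A wedge in layer $k'$ integrates to $\omega=\frac14+\sum_p\lambda_p^2\eta_{k'}^{(p)}$. The density of the motif is therefore
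$$c_0^\ell+\sum_{p\ge1}c_p^\ell\,s_i^{(p)}s_j^{(p)},\qquad 
c_0=\tfrac12\mathbb E\omega^q,\quad c_p=\lambda_p\,\mathbb E\big[\omega^q\psi_p(\eta_{k'}^{(p)})\big].$$
Orthogonality gives $c_p=0$ for $p>q$, and $c_q=\lambda_q^{2q+1}\int_0^1z^q\psi_q(z)\,dz\ne0$. The thresholds $\gamma_q$ decrease in $q$, so induction on $q$ shows that $s_i^{(q)}s_j^{(q)}$ is $\mathcal Z_{\{i,j\}}$-measurable.

Finally, the single slot $\{i,j,k\}$ is safe over $\{k\}$ because $\gamma<2$. By Lemma 1(i),
$$\mathbb E\big[s_i^{(q)}s_j^{(q)}F_{ijk}\mid\eta_k\big]=\lambda_q\psi_q(\eta_k^{(q)})$$
is $\mathcal Z_{\{k\}}$-measurable. Both factors of $\chi_q$ are thus $\mathcal Z_e$-measurable. ∎
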